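# Discrete Budget Aggregation with Lotteries: Representation and Random Dictatorship

Claude

*Autonomous unpublished manuscript*

## Abstract

In discrete budget aggregation, $n$ voters with $\ell_1$ preferences divide $b$ indivisible units among $m$ alternatives. Schmidt-Kraepelin, Suksompong, and Utke proved impossibility theorems for deterministic mechanisms in this model, with both fractional and integral ballots. We strengthen these theorems to cover randomized mechanisms. For fractional ballots and $m\ge3$, every onto mechanism that is truthful with respect to stochastic dominance is a random dictatorship on the profiles where each voter has a unique favorite allocation. For integral ballots, $b\ge3$, and $n$ divisible by $b$, truthfulness in expectation is compatible with ex post justified representation if and only if $m\le b$. This result does not assume anonymity, and its proof has five short steps. Finally, for two voters with integral ballots and two units, a deterministic truthful mechanism with justified representation exists if and only if $m\le8$.

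## 1 Introduction

Your town has bought twelve buses, and you must assign them to its routes. You ask the residents how they would divide the fleet. You want honest answers, and you want every large group of residents to receive some service. A bus cannot be cut in half, but you are willing to draw lots. Does that help?

Without lotteries, this is the problem of *discrete budget aggregation*, introduced by Schmidt-Kraepelin, Suksompong, and Utke [2025], henceforth SSU. They construct truthful mechanisms for integral ballots and identify two obstacles. First, no anonymous truthful mechanism provides *justified representation* (JR) when $(n,m,b)=(3,4,3)$. This is their Theorem 4, whose computer-generated proof uses 45 profiles. Second, once ballots may be fractional, every onto and truthful mechanism is dictatorial. This is their Theorem 7.

Both theorems concern deterministic mechanisms. The first also leaves room for mechanisms that treat voters unequally, and for other parameters. We examine these ways out.

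### 1.1 Our Contributions

**Integral Mechanisms: Three or More Units.** Let $b\ge3$ divide $n$, and let $m>b$. We show that no randomized mechanism is truthful in expectation and always provides JR (Theorem 1). This remains true if only single-minded groups are entitled to representation, and the bound on $m$ is tight. In particular, anonymity can be removed from Theorem 4 of SSU. Range-respect can likewise be removed from their Theorem 5, which concerns the stronger axiom EJR+.

**Integral Mechanisms: Two Units.** For $n=b=2$, we construct an anonymous deterministic truthful JR mechanism for up to eight alternatives. For $b=2$, even $n$, and at least nine alternatives, no deterministic truthful JR mechanism exists (Theorem 2).

**Fractional-Input Mechanisms.** Our main result holds for all $n$ and $b$ and all $m\ge3$. Every onto mechanism that is truthful with respect to stochastic dominance is a random dictatorship on the profiles where all voters have unique favorites (Theorem 3). The dictatorship theorem of SSU follows for $m\ge3$, including at profiles with ties. We also observe that their statement must exclude $m=2$.

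### 1.2 Related Work

Freeman et al. [2021] introduced the truthful moving-phantom mechanisms for divisible budgets. In that setting, Brandt et al. [2024] showed that truthfulness conflicts with efficiency and proportionality together. Cembrano et al. [2026] showed that it conflicts with neutrality and decomposability together.

In approval-based elections of $k\ge3$ out of more than $k$ candidates, with $n$ divisible by $k$, Peters [2018] proved that strategyproofness, proportionality, and weak efficiency are incompatible. Delemazure et al. [2023] obtained a related result for anonymous party-approval rules, and we borrow their axiom of weak representation. From these papers we also take the free-riding manipulation and the use of copied and dummy voters. Their voters can shorten their ballots, whereas ours must always distribute exactly $b$ units.

The random dictatorship theorem for unrestricted preferences goes back to Gibbard [1977]. SSU derive their deterministic theorem from the *linked domains* of Aswal et al. [2003]. That route does not extend to lotteries: Chatterji et al. [2014] showed that dictatorial domains need not force random dictatorship, and that substantially more than linkedness is needed. Their sufficient conditions concern strict rankings, while $\ell_1$ preferences can have large indifference classes. We therefore argue directly, starting from the familiar induction that merges two voters [Sen, 2011].

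## 2 Model and Preliminaries

Fix $n,b\ge1$ and $m\ge2$, and write $[m]=\{1,\dots,m\}$. Let
$$S=\Big\{p\in\mathbb R_{\ge0}^m:\sum_jp_j=b\Big\},\qquad I=S\cap\mathbb Z^m .$$
Elements of $I$ are *allocations*. An allocation $a$ *funds* alternative $j$ if $a_j\ge1$. A voter with ballot $p$ evaluates $a$ by the distance $d(p,a)=\frac12\lVert p-a\rVert_1$, or equivalently by the *utility*
$$b-d(p,a)=\sum_j\min(p_j,a_j).$$
She is *single-minded* on $j$ if $p=be_j$, where $e_j$ is the $j$th unit vector. A *ball of $p$* is a set $B(p,s)=\{a\in I:d(p,a)\le s\}$.

**Mechanisms.** An *integral mechanism* $\mathcal A$ maps each profile $P=(p_1,\dots,p_n)\in I^n$ to a probability distribution on $I$. A *fractional-input mechanism* does the same for each $P\in S^n$. A mechanism is *deterministic* if it always returns a point mass $\delta_a$. It is *onto* if every $\delta_a$ with $a\in I$ is returned at some profile. It is *anonymous* if permuting the voters never changes its output.

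**Truthfulness.** A mechanism is *truthful in expectation* if no voter can raise her expected utility by misreporting. It is *SD-truthful* (truthful with respect to stochastic dominance) if no voter can raise the probability of any ball of her true ballot by misreporting. The second property implies the first. For deterministic mechanisms they coincide, and we simply say *truthful*.

Both notions extend to groups of voters with the same true ballot, as one sees by changing their reports one at a time.

**Representation.** An allocation provides *JR* [Aziz et al., 2017] if, whenever at least $n/b$ voters all assign a positive amount to a common alternative, one of them has positive utility. It provides *weak representation* if it funds every alternative on which at least $n/b$ voters are single-minded. JR implies weak representation. A mechanism satisfies one of these axioms if, at every profile, its outcome does so with probability one.

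## 3 Integral Mechanisms: Proportionality

### 3.1 Three or More Units

**Theorem 1.** *Let $b\ge3$, and let $n$ be divisible by $b$. If $m>b$, no integral mechanism is truthful in expectation and satisfies weak representation. If $m\le b$, some deterministic truthful integral mechanism satisfies JR.*

*Proof.* If $m\le b$, always return one fixed allocation that funds every alternative.

Now let $m>b$, and suppose that a mechanism has both properties. Relabel voters and alternatives uniformly at random, run the mechanism, and undo the relabeling. This preserves both properties. We may therefore assume that the mechanism is symmetric in voters and in alternatives.

Split the voters into $b$ blocks of size $n/b$, each of which reports a common ballot. Fix a set $D$ of $b-3$ alternatives, and make one block single-minded on each of them. Call the remaining three blocks *players*. Let $w,x,y,z$ be distinct alternatives outside $D$. The players use two kinds of ballots:

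- $\bar y$ denotes the single-minded ballot on $y$.
- A three-letter word, such as $xzz$, denotes the ballot with these three units and one unit on every alternative in $D$.

By weak representation, every alternative in $D$ is funded, so at most three units lie outside $D$. A player whose ballot is a word always receives utility $b-3$ from $D$, and we omit this constant. If a player reports $\bar y$, then $y$ is surely funded. We consider five profiles.

1. **$(\bar y,\ xzw,\ \bar w)$.** Player 2 could obtain utility $2$ by reporting $\bar x$. Hence the probabilities of funding $x$ and $z$ sum to at least $1$. By symmetry, $x$ is funded with probability at least $1/2$.

2. **$(\bar y,\ xzz,\ \bar w)$.** At most one unit is left after funding $y$ and $w$, and player 2 could obtain utility $1$ by reporting $\bar x$. Thus exactly one of $x,z$ is funded. Let $\pi$ be the probability that it is $x$. By symmetry, $x$ is funded with probability $1-\pi$ at $(\bar y,xxz,\bar w)$.

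3. **$(xyw,\ xxz,\ \bar w)$.** By step 2, player 1 could obtain expected utility $3-\pi$ by reporting $\bar y$. By step 1 and symmetry, player 2 could obtain at least $3/2$ by reporting $\bar z$. The first unit on $x$ contributes $2$ to the sum of their utilities, and any other unit contributes at most $1$. Therefore $9/2-\pi\le4$, that is, $\pi\ge1/2$.

4. **$(xyy,\ xzz,\ \bar w)$.** By reporting $\bar y$ and $\bar z$, respectively, each of the first two players could obtain $1+\pi\ge3/2$. One unit goes to $w$, so their total utility is at most $3$ if $x$ is funded and at most $2$ otherwise. Hence $x$ is surely funded.

5. **$(xyy,\ xzz,\ xww)$.** By step 4, player 3 could obtain utility $2$ by reporting $\bar w$. By symmetry, every player has expected utility at least $2$. However, the first unit on $x$ contributes $3$ to the total, and any other unit contributes at most $1$. The total is therefore at most $5$, a contradiction. ∎

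### 3.2 Two Units

The preceding proof needs three players. For two voters and two units, the threshold is quite different.

**Theorem 2.** *Let $b=2$.*

1. *If $n$ is even and $m\ge9$, no deterministic truthful integral mechanism satisfies weak representation.*
2. *If $n=2$ and $m\le8$, some anonymous deterministic truthful integral mechanism satisfies JR.*

The proof is in Appendix A. It shows that a mechanism as in part 1 puts a cyclic order on every triple of alternatives, in such a way that no four alternatives are ordered like points on a circle. Conversely, every such system of cyclic orders gives a mechanism for two voters. These systems exist exactly when $m\le8$.

Theorems 1 and 2 settle the case $n=b\ge2$. A deterministic truthful JR mechanism exists exactly when $m\le b$, or when $b=2$ and $m\le8$.

## 4 Fractional-Input Mechanisms

A ballot is *tie-free* if it has a unique nearest allocation, which we call its *top*. A profile is tie-free if all its ballots are. This excludes only a set of profiles of measure zero.

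**Theorem 3.** *Let $m\ge3$ and $n,b\ge1$. For every onto and SD-truthful fractional-input mechanism $\mathcal A$, there are weights $\lambda_1,\dots,\lambda_n\ge0$ with sum $1$ such that*
$$\mathcal A(P)=\sum_{i=1}^n\lambda_i\,\delta_{\operatorname{top}(p_i)}$$
*for every tie-free profile $P$.*

Every weight vector occurs. Indeed, drawing voter $i$ with probability $\lambda_i$ and returning her nearest allocation, with fixed tie-breaking, is onto and SD-truthful. Anonymity forces equal weights.

The proof is in Appendix B. The difficulty is that a voter can be indifferent among many distant allocations, so her own incentives say little about how probability moves among them. We handle this by pulling all voters toward one allocation while preserving a supposed deviation from random dictatorship. Indifferent moves can then be traced back to that allocation, where we rule them out.

**Corollary 4** (SSU, Theorem 7, for $m\ge3$). *If $m\ge3$, every deterministic, onto, and truthful fractional-input mechanism has a voter who receives a nearest allocation at every profile.*

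*Proof.* Determinism forces $\lambda_i=1$ for some $i$. Take any profile, and let $z$ be its outcome. Switch the other voters to the ballot $z$, one at a time. By truthfulness, the outcome remains $z$. Voter $i$ can now obtain any allocation by reporting it, so $z$ is nearest to $p_i$. ∎

**Two Alternatives.** SSU state their theorem under the condition $(m-1)b\ge2$, which permits $m=2$. This case must be excluded. For $m=2$, round each ballot to a nearest allocation, with fixed tie-breaking, and return the rounded ballot with the largest first coordinate. A voter who does not receive her rounded ballot finds this coordinate too large and can only increase it. The mechanism is thus truthful and onto, but it has no dictator when $n\ge2$.

**Truthfulness in Expectation.** Theorem 3 fails under this weaker notion. For $(n,m,b)=(2,4,2)$, take the uniform random dictatorship and change it when the tops are $(1,1,0,0)$ and $(0,0,1,1)$. There, return $(1,0,1,0)$ or $(0,1,0,1)$ with equal probability. The distribution of each coordinate is unchanged, and so are all expected utilities.

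## 5 Conclusion and Future Work

We have extended the impossibility theorems of discrete budget aggregation to lotteries and removed anonymity from the one on JR. Several questions remain. Our results on representation leave open the case where $b$ does not divide $n$, as well as the exact threshold for $b=2$ and even $n\ge4$. Theorem 3 does not describe randomized mechanisms at profiles with ties. It would also be interesting to characterize the onto fractional-input mechanisms that are truthful in expectation.

## A Missing Proofs from Section 3

An *orientation* of a set assigns to each three-element subset one of its two cyclic orders. We write $C(x,y,z)$ if the order is $x\to y\to z\to x$. Four points are *circular* if they can be listed as $x_1,\dots,x_4$ with $C(x_i,x_j,x_k)$ for all $i<j<k$. Every cyclic shift of such a list has the same property.

The *link* of a point $o$ is the tournament on the other points that has an arc from $x$ to $y$ when $C(o,x,y)$. In a circular set, the link of each point is transitive on the other three.

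**Lemma 5.** *The set $[m]$ has an orientation without circular sets if and only if $m\le8$.*

*Proof.* Let $m\ge9$, and fix a point $o$. We use the classical fact that a tournament on eight vertices contains a transitive one on four. (Choose a vertex with four out-neighbors, and among those four a vertex that beats two of the others.) Let $x_1,\dots,x_4$ be in transitive order in the link of $o$. If $C(x_i,x_j,x_k)$ holds for some $i<j<k$, then $o,x_i,x_j,x_k$ is circular. Otherwise, $x_4,x_3,x_2,x_1$ is circular.

For the converse, it suffices to orient $\mathbb Z_7\cup\{\infty\}$. For $x\in\mathbb Z_7$ and $q\in\{1,2,4\}$, declare
$$C(\infty,x,x+q),\quad C(x+2q,x+q,x),\quad C(x,x+1,x+3),\quad C(x+3,x+2,x).$$
The link of $\infty$ is the Paley tournament, and the last two families are Fano planes. The four families contain $21$, $21$, $7$, and $7$ triples and cover each of the $56$ triples once. The orientation is invariant under translations and under $x\mapsto2x$.

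If the list $\infty,x,y,z$ were circular, then $y-x$, $z-y$, and their sum would all lie in $\{1,2,4\}$. This forces $y-x=z-y$. But then $C(z,y,x)$ holds, a contradiction.

The triples in $\mathbb Z_7$ form three orbits under the above symmetries. Hence so do their complements, with representatives $\{0,1,2,3\}$, $\{0,1,2,4\}$, and $\{0,3,5,6\}$. In the first, the link of $0$ contains the cycle $2\to1\to3\to2$. In the other two, doubling fixes $0$ and cyclically permutes the remaining points, so the link of $0$ is again a cycle. None of these sets is circular. ∎

*Proof of Theorem 2.* We write ballots and allocations as two-letter words.

**Part 1.** Suppose that such a mechanism exists. Split the voters into two equal blocks, called players. By reporting $yy$, a player ensures that $y$ is funded. By truthfulness, both players therefore always have positive utility.

Fix a triple $T=\{x,y,z\}$. If player $i$ reports $xz$ and the other reports $yy$, the outcome consists of $y$ and one of $x,z$. Call the latter alternative $f_i(y)$. This defines maps $f_1,f_2:T\to T$ without fixed points. We claim that
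$$f_2(y)\ne f_1(z)\qquad\text{for all distinct }y,z\in T.\tag{1}$$
Otherwise, both values equal $x$. At the profile $(xy,xz)$, player 1 could then obtain $xy$ by reporting $yy$, and player 2 could obtain $xz$ by reporting $zz$. Truthfulness would force the outcome to equal both ballots, which is impossible.

If $f_1(y)=f_1(z)=x$, then (1) gives $f_2(y)=z$ and $f_2(z)=y$, and (1) leaves no value for $f_1(x)$. Hence $f_1$ is injective and is therefore a $3$-cycle. Now (1) implies $f_2=f_1$. Orient $T$ by this cycle.

Since $m\ge9$, Lemma 5 gives a circular list $x_1,\dots,x_4$. The outcome at $(x_1x_3,x_2x_4)$ contains one alternative from each ballot, so it is $x_ix_{i+1}$ for some $i$, with indices modulo $4$. Replace the ballot that contains $x_{i+1}$ by $x_ix_{i+1}$. By truthfulness, the outcome is unchanged. The other player has ballot $x_ix_{i+2}$ and utility $1$. Since $C(x_i,x_{i+1},x_{i+2})$ holds, reporting $x_{i+2}x_{i+2}$ would give her the outcome $x_ix_{i+2}$. This contradicts truthfulness.

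**Part 2.** Take an orientation without circular sets. For distinct $x,y,z$, let $\nu_{xz}(y)$ be the successor of $y$ in the cyclic order on $\{x,y,z\}$. Assign a menu to each ballot:
$$O(xx)=\{xy:y\in[m]\},\qquad O(xz)=\{xz\}\cup\{y\,\nu_{xz}(y):y\ne x,z\}\quad(x\ne z).$$
We have $p\in O(p)$, and every element of $O(p)$ has positive utility for $p$.

At the profile $(p,q)$, return $p$ if $p\in O(q)$, and return $q$ if $q\in O(p)$. If $p$ and $q$ are distinct and share an alternative, exactly one of these conditions holds. This is immediate for $xx$ and $xy$. For $xy$ and $xz$, it holds because exactly one of $y,z$ has successor $x$.

If $p$ and $q$ are disjoint, neither condition holds, and we return the lexicographically first element of $O(p)\cap O(q)$. This intersection is nonempty:

- For $xx$ and $yy$, it contains $xy$.
- For $yy$ and $xz$, it contains $y\,\nu_{xz}(y)$.
- For two pairs, map each $x\in p$ to $\nu_q(x)$ and each $y\in q$ to $\nu_p(y)$. This map has a cycle of length two or four. A $4$-cycle $x_1,\dots,x_4$ would satisfy $C(x_{i-1},x_i,x_{i+1})$ for all $i$ and would thus be circular. So there is a $2$-cycle, and it forms an element of both menus.

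The mechanism is anonymous. Its outcome always lies in $O(p)\cap O(q)$, so both voters have positive utility and JR holds. Against a fixed $q$, every report leads to an element of $O(q)$. A voter with ballot $p$ can therefore obtain utility $2$ only if $p\in O(q)$, in which case her true report achieves it. Hence the mechanism is truthful. ∎

## B Missing Proofs from Section 4

Throughout this appendix, $m\ge3$.

### B.1 The Graph of Allocations

Two allocations are *adjacent* if their distance is $1$. On $I$, the function $d$ is the shortest-path distance of the resulting graph. For adjacent $a,c$, let $N(a,c)$ consist of $a$, $c$, and their common neighbors. As in SSU, we use the ballot
$$\langle a,c\rangle=\tfrac23a+\tfrac13c.$$

Let $X$ be an edge or a triangle, and let $p=\sum_{x\in X}\theta_xx$ be a convex combination with positive coefficients. Each coordinate takes at most two consecutive integer values on $X$. Hence
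$$d(p,z)=\sum_{x\in X}\theta_x\,d(x,z)\qquad\text{for all }z\in I.\tag{2}$$
This equals $1-\theta_z$ for $z\in X$ and is at least $1$ otherwise. In particular, $\langle a,c\rangle$ has top $a$, and both $\{a,c\}$ and $N(a,c)$ are balls of it.

**Lemma 6.** *Every edge lies in a triangle. Any two edges are joined by a sequence of edges in which consecutive ones lie in a common triangle.*

*Proof.* Each edge lies in a clique $K_v=\{v+e_j:j\in[m]\}$, where $v$ is an allocation of $b-1$ units. Since $m\ge3$, both claims hold within each such clique. The allocations of $b-1$ units form a connected graph, so it remains to join $K_{y+e_j}$ and $K_{y+e_k}$, where $j\ne k$ and $y$ is an allocation of $b-2$ units. For $\ell\notin\{j,k\}$, the triangle
$$\{y+e_j+e_k,\ \ y+e_j+e_\ell,\ \ y+e_k+e_\ell\}$$
contains an edge of each. ∎

### B.2 Deviations from Random Dictatorship

From now on, all profiles are tie-free unless stated otherwise. Let $\mathcal A$ be SD-truthful, and fix nonnegative weights $\lambda_i$ with sum $1$. Define the signed measure
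$$Y_P=\mathcal A(P)-\sum_i\lambda_i\,\delta_{\operatorname{top}(p_i)}.$$
Its total mass is zero, and $Y_P(z)\ge0$ unless $z$ is the top of some voter. Call $P$ *good* if $Y_P=0$, and *bad* otherwise. We omit the subscript when the profile is clear.

**Lemma 7.** *Let voter $i$ have top $a$ in $P$, and obtain $P'$ by switching her to a ballot $r$. If $U$ is a ball of $r$ that contains $a$, then $Y_P(U)\le Y_{P'}(U)$. Equality holds if $U$ is also a ball of $p_i$. In particular, $Y_P(a)=Y_{P'}(a)$ if $r$ has top $a$.*

*Proof.* The set $U$ contains both her old and her new top, so the random dictatorship gives it the same probability at both profiles. The inequality is SD-truthfulness at $P'$. For equality, also apply SD-truthfulness at $P$. ∎

Say that a voter with top $a$ *can escape* to a neighbor $c$ of $a$ if switching her to any ballot with top $c$ gives a good profile. In that case, Lemma 7 yields
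$$Y(\{a,c\})\le0,\qquad Y(N(a,c))\le0,\qquad Y(B(c,s))\le0\ \text{ for all }s\ge1,\tag{3}$$
and
$$Y(a)+Y(c)=0\quad\text{if her ballot is }\langle a,c\rangle.\tag{4}$$

The next lemma pulls a bad profile toward a chosen allocation.

**Lemma 8.** *For every bad profile $P$ and every $o\in I$, there is a bad profile $Q$ with the following properties.*

- *(a) Each voter's top in $Q$ lies on a shortest path from her top in $P$ to $o$.*
- *(b) Every $z\ne o$ with $Y_Q(z)<0$ has a neighbor $c$ that is closer to $o$ and satisfies $Y_Q(c)=-Y_Q(z)$.*
- *(c) $Y_Q(o)\ne0$, or $Y_Q(B(o,s))>0$ for some $s\ge1$.*

*Proof.* Call a ballot *inward* if it equals $\langle z,c\rangle$ with $c$ closer to $o$ than $z$. Among the bad profiles satisfying (a), minimize the sum of the distances from the tops to $o$. Subject to this, choose $Q$ with as many inward ballots as possible.

Let $z\ne o$ satisfy $Y_Q(z)<0$. Then some voter has top $z$. Her ballot is inward, since otherwise we could make it inward without changing her top or, by Lemma 7, the value $Y(z)$. Write her ballot as $\langle z,c\rangle$. By minimality, she can escape to $c$, so (4) gives (b).

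Suppose that (c) fails. Let $s\ge1$ be the least distance from $o$ at which $Y_Q$ is nonzero. Since $Y_Q(B(o,s))\le0$, some point at distance $s$ has a negative value. By (b), some point at distance $s-1$ has a nonzero value, a contradiction. ∎

### B.3 Proof of Theorem 3

An onto and SD-truthful mechanism is *unanimous*: it returns $\delta_a$ whenever all voters have top $a$. To see this, start at any profile with outcome $\delta_a$, possibly with ties, and insert the given ballots one at a time. The set $\{a\}$ is a ball of each of them, so its probability remains $1$.

We prove by induction on $n$ that every unanimous and SD-truthful mechanism on tie-free profiles is a random dictatorship. The case $n=1$ is unanimity. For $n\ge2$, we first choose the weights. We then exclude bad profiles according to the distance between the tops of two voters. In Steps 1–4, we name these two voters 1 and 2.

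**Step 0: There are weights for which every profile with two identical ballots is good.**

Fix adjacent allocations $a_0,w_0$. For a set $J$ of voters, let $\lambda(J)$ be the probability of $a_0$ when $J$ reports $a_0$ and all others report $w_0$. If $n=2$, set $\lambda_1=\lambda(\{1\})$ and $\lambda_2=1-\lambda_1$. The claim then follows from unanimity.

If $n\ge3$, set $\lambda_i=\lambda(\{i\})$. Requiring voters $i$ and $k$ to report the same ballot gives a unanimous and SD-truthful mechanism for $n-1$ voters. By induction, it is a random dictatorship. The merged voter has weight $\lambda(\{i,k\})$, and every other voter $\ell$ has weight $\lambda_\ell$. It remains to show that $\lambda(\{i,k\})=\lambda_i+\lambda_k$, or equivalently that $\sum_\ell\lambda_\ell=1$. For $n\ge4$, this follows by merging two voters other than $i$ and $k$.

For $n=3$, take a triangle $\{x_1,x_2,x_3\}$ and the profile
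$$p_i=\tfrac12x_i+\tfrac13x_{i+1}+\tfrac16x_{i+2},$$
with indices modulo $3$. By (2), the ballot $p_i$ has top $x_i$, and both $\{x_i,x_{i+1}\}$ and the triangle are balls of it. Their probabilities cannot rise if voter $i$ copies voter $i+1$, and they cannot fall if voter $i+1$ copies voter $i$. After either change, these probabilities are $1-\lambda_{i+2}$ and $1$, respectively. They therefore have the same values at the original profile. Hence $x_{i+2}$ has probability $\lambda_{i+2}$ for each $i$, and $\lambda_1+\lambda_2+\lambda_3=1$.

**Step 1: Every profile with two equal tops is good.**

Suppose that voters 1 and 2 have top $o$ in a bad profile, and take $Q$ from Lemma 8. Both still have top $o$. Switching both to the ballot $o$ gives a good profile by Step 0. Lemma 7 now gives $Y_Q(o)=0$ and $Y_Q(B(o,s))\le0$ for all $s\ge1$. This contradicts Lemma 8(c).

**Step 2: Every profile with two adjacent tops is good.**

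Fix the ballots of voters $3,\dots,n$, and write $Y_{p,q}$ for the deviation when voters 1 and 2 report $p$ and $q$. Suppose that $p$ and $q$ have adjacent tops $a$ and $w$. By Step 1, each of the two voters can escape to the other's top. Put $\sigma(a,w)=Y_{\langle a,w\rangle,\langle w,a\rangle}(a)$. Lemma 7 and (4) give
$$Y_{p,q}(a)=Y_{\langle a,w\rangle,q}(a)=-Y_{\langle a,w\rangle,q}(w)=-Y_{\langle a,w\rangle,\langle w,a\rangle}(w)=\sigma(a,w).$$
Symmetrically, $Y_{p,q}(w)=-\sigma(a,w)$. The argument applies to any two voters. Thus, at every profile, the values of $Y$ at two adjacent tops sum to zero.

Let $u$ be a common neighbor of $a$ and $w$. If $u$ is a top, the three pairwise sums of $Y(a),Y(w),Y(u)$ vanish, so $Y(u)=0$. Otherwise $Y(u)\ge0$. Since $Y(N(a,w))\le0$ by (3), it follows that $Y(u)=0$ for every common neighbor $u$.

Now let voter 2 report $w$, and switch voter 1 from $\langle a,u\rangle$ to $\langle u,a\rangle$. By Lemma 7, $Y(\{a,u\})$ is unchanged. By the previous paragraph, this says that $\sigma(a,w)=\sigma(u,w)$. Switching voter 2 instead gives $\sigma(a,w)=\sigma(a,u)$. These identities make $\sigma$ constant on the six ordered pairs of each triangle. By Lemma 6, it is constant on all ordered adjacent pairs.

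The constant is zero. For $n=2$, we have $\sigma(a_0,w_0)=0$ by the choice of $\lambda_1$. For $n\ge3$, take $a$ to be the top of voter 3 and use Step 1. Hence $Y(w)=0$ whenever voters 1 and 2 have adjacent tops $a$ and $w$, whatever the other ballots are.

Suppose that such a profile is bad, and apply Lemma 8 with $o=w$. By Step 1, the two tops are still $a$ and $w$ in $Q$. Thus $Y_Q(w)=0$, and (3) gives $Y_Q(B(w,s))\le0$ for all $s\ge1$. This contradicts Lemma 8(c).

**Step 3: Every profile with two tops at distance two is good.**

A pair at distance two has the form $a=v+e_g+e_h$ and $w=v+e_j+e_k$, where $v\ge0$ and $\{g,h\}\cap\{j,k\}=\emptyset$. Call it *straight* if $g=h$ and $j=k$. A straight pair has exactly one common neighbor. Any other pair has two adjacent common neighbors. For instance, if $g\ne h$, we may take $v+e_g+e_j$ and $v+e_h+e_j$.

Suppose that some bad profile has two tops at distance two. Choose such a profile and such tops $a,w$, of voters 1 and 2, so that the pair is not straight if this is possible. Define allocations $c,u$ and a set $U$ as follows.

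- If the pair is not straight, let $c,u$ be adjacent common neighbors of $a$ and $w$, and let $U=\{u,w\}$.
- If it is straight, choose $\ell\notin\{g,j\}$ and let
$$c=v+e_g+e_j,\qquad u=v+e_g+e_\ell,\qquad u'=v+e_j+e_\ell,\qquad U=N(c,u').$$

In both cases, $\{a,c,u\}$ is a triangle, $c$ is adjacent to $w$, and $u,w\in U$.

Apply Lemma 8 with $o=c$. By Steps 1 and 2, the voters' tops in $Q$ have pairwise distance at least two. In particular, voters 1 and 2 still have tops $a$ and $w$. Three facts hold at every profile with the same tops as $Q$.

1. *Both voters can escape to $c$, and voter 1 can escape to $u$.* This follows from Step 2, except for $u$ in the straight case. There, $u$ and $w$ form a non-straight pair at distance two, which occurs in no bad profile by our choice.
2. *$Y(U)\le0$.* Switch voter 2 to $\langle u,w\rangle$ in the non-straight case and to $\langle c,u'\rangle$ in the straight case. The new profile is good by Step 2, and $U$ is a ball of the new ballot. Apply Lemma 7.
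3. *The only top in $U$ is $w$.* In the non-straight case, $u$ is adjacent to $w$. In the straight case, $c$ and $u'$ are adjacent to $w$. Every other point of $U\setminus\{w\}$ shares these two neighbors with $w$, so it is adjacent to $w$ or forms a non-straight pair with $w$. None of these points can be a top in $Q$.

By (3) and Lemma 8(c), we have $Y_Q(c)\ne0$. As $c$ is not a top, $Y_Q(c)>0$, and (3) gives $Y_Q(w)<0$.

Switch voter 2 to $\langle w,c\rangle$. By Lemma 7, $Y(w)$ remains negative. Hence $Y(c)>0$ by (4), and $Y(a)<0$ by (3).

Next, also switch voter 1 to $\langle a,u\rangle$. Then $Y(a)$ remains negative, and $Y(u)=-Y(a)>0$ by (4). The set $N(a,u)$ contains $c$ and has no top other than $a$. Since $Y(N(a,u))\le0$, we get $Y(c)=0$. Applying (4) to voter 2 gives $Y(w)=0$. By fact 3, $Y(U)\ge Y(u)>0$, which contradicts fact 2.

**Step 4: Every profile is good.**

Suppose otherwise. Let $t$ be the least distance between two voters' tops in any bad profile. By Steps 1–3, $t\ge3$. Choose a bad profile in which voters 1 and 2 have tops $a,w$ at distance $t$. Let $c$ be a neighbor of $a$ with $d(c,w)=t-1$, and apply Lemma 8 with $o=c$. By Lemma 8(a) and the minimality of $t$, the two tops are still $a$ and $w$ in $Q$. Write $Y=Y_Q$.

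Voter 1 can escape to $c$, so $Y(B(c,s))\le0$ for all $s\ge1$. Since $c$ is not a top, $Y(c)\ge0$. If $Y(a)<0$, then Lemma 8(b) gives $Y(c)=-Y(a)$. In either case, $Y(\{a,c\})\ge0$.

We claim that $Y$ vanishes outside $\{a,c\}$. If not, let $s\ge1$ be the least distance from $c$ to a point outside $\{a,c\}$ with nonzero value. Since $Y(B(c,s))\le0\le Y(\{a,c\})$, some point $z\notin\{a,c\}$ at distance $s$ has $Y(z)<0$. It is the top of a voter other than voter 1. By Lemma 8(b), it has a neighbor that is closer to $c$ and has a nonzero value. This neighbor must be $a$ or $c$. Thus $d(z,a)\le2<t$, a contradiction.

Since $Q$ is bad and $Y$ has total mass zero, we obtain $Y=\gamma(\delta_c-\delta_a)$ with $\gamma>0$. Let $c'$ be a neighbor of $w$ with $d(c',c)=t-2$. Then $d(c',a)=t-1$, so voter 2 can escape to $c'$. The ball $B(c',t-2)$ has radius at least $1$, and it contains $c$ but not $a$. By (3),
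$$\gamma=Y\big(B(c',t-2)\big)\le0,$$
a contradiction. This completes the induction and the proof of Theorem 3. ∎
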